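# Rank Breaking at the Optimal Rate on Arbitrary Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-breaking estimates Plackett–Luce utilities from partial rankings without evaluating their likelihood. Khetan and Oh bounded its error by the spectral gap of a comparison graph. We prove a stronger bound for their estimator under a weaker sample size condition. With a slightly larger constraint set, its squared error is governed by the trace of the inverse Laplacian. We then analyze a calibrated form of rank-breaking, computable in polynomial time, whose guarantee for position-$p$ rankings is better by a further factor of $p$. If the observed positions are not too close to the bottom, this estimator is minimax optimal on every graph whose spectral gap is at least logarithmic in the number of items. It also has an entrywise guarantee that improves the best known bounds even for pairwise comparisons.

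## 1 Introduction

Rank aggregation turns the partial preferences of many users into one score per item. The likelihood of a partial ranking is a sum over all compatible orderings, so it is common to break the ranking into simpler comparisons and fit those. Khetan and Oh [1] gave a finite-sample guarantee for this approach. Their upper and lower bounds differ by logarithmic factors, by powers of the spectral gap, and by a factor of $p$ for position-$p$ rankings. This paper closes these gaps.

**Problem formulation.** There are $d\ge2$ items. For some $b>0$, their utilities $\theta^*$ lie in
$$\Omega_b=\{\theta\in\mathbb R^d:\ \textstyle\sum_i\theta_i=0,\ \|\theta\|_\infty\le b\}.$$
User $j\in[n]$ is offered a set $S_j$ of $\kappa_j\ge2$ items and independently draws a Plackett–Luce (PL) ranking $\sigma_j:[\kappa_j]\to S_j$. That is, the items are sorted by $\theta_i^*+Z_i$, with independent standard Gumbel variables $Z_i$. Equivalently, item $i$ has an independent exponential clock of rate $e^{\theta^*_i}$, and the items are listed as their clocks ring.

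A nonempty set of *cuts* $\mathcal C_j\subseteq[\kappa_j-1]$ is fixed in advance. For each $p\in\mathcal C_j$ we observe the unordered set of the top $p$ items. A cut $p$ is a *separator* if $p-1\in\mathcal C_j\cup\{0\}$, so that $\sigma_j(p)$ is observed. Let $\mathcal P_j$ be the set of separators and $\ell_j=|\mathcal P_j|$. This includes the model of [1]. We write $U_{j,p}=\{\sigma_j(p),\dots,\sigma_j(\kappa_j)\}$.

**Rank-breaking.** Treating all visible pairs as independent comparisons is inconsistent in general [3]. The estimator of [1] keeps the comparisons won by separators and maximizes
$$\mathcal L_{\rm RB}(\theta)=\sum_{j=1}^n\sum_{p\in\mathcal P_j}\frac1{\kappa_j-p}\sum_{k\in U_{j,p+1}}\log\frac{e^{\theta_{\sigma_j(p)}}}{e^{\theta_{\sigma_j(p)}}+e^{\theta_k}}$$
over $\Omega_b$. The wins of the other highly ranked items are discarded.

**Algorithm.** *Calibrated rank-breaking* uses those wins. Fix one cut $p_j\in\mathcal C_j$ per user, independently of the outcomes. The comparisons across this cut are summarized by the set $T_j$ of the top $p_j$ items. Define the convex function
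$$F(\theta)=\sum_{j=1}^n\mathbb E\big[\text{sum of the $p_j$ largest of }\theta_i+Z_i,\ i\in S_j\big],$$
and let
$$\widehat\theta\in\arg\max_{\theta\perp\mathbf 1}\ \Big\{\sum_{j=1}^n\sum_{i\in T_j}\theta_i-F(\theta)\Big\}.\tag{1}$$
Since $\partial_iF(\theta)=\sum_j\mathbb P_\theta(i\in T_j)$, the estimate matches the number of top sets containing each item to its exact expectation. It does not require knowledge of $b$. When every $p_j=1$, it is the maximum likelihood estimator (MLE) for top choices, and for pairs it is the Bradley–Terry MLE.

**Contributions.** Theorem 2 sharpens the main theorem of [1] for the same estimator. Theorem 4 gives Euclidean and entrywise bounds for (1), and Theorem 5 gives a lower bound for all estimators.

**Notations.** We set $B=e^{2b}$ and $q_{j,p}=(\kappa_j-p)/(\kappa_j-1)$. Positive constants $c,C$ depend only on $b$ and may change between occurrences. A constant $C$ in a hypothesis is taken sufficiently large. For $A\succeq0$, write $\|x\|_A^2=x^\top Ax$, and let $A^\dagger$ be the pseudoinverse. The matrix $\Pi_S$ is the orthogonal projection onto zero-sum vectors supported on $S$.

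## 2 Comparison Graphs and Their Laplacians

**Definition 1.** Given user weights $\omega_j\ge0$, the comparison graph has Laplacian
$$\sum_{j=1}^n\frac{\omega_j}{\kappa_j(\kappa_j-1)}\sum_{i<k\in S_j}(e_i-e_k)(e_i-e_k)^\top=\sum_{j=1}^n\frac{\omega_j}{\kappa_j-1}\Pi_{S_j}.$$
We use four choices of weights.

| Laplacian | $L$ | $L_{\rm RB}$ | $L_{\rm cut}$ | $L_{\rm all}$ |
|---|---|---|---|---|
| $\omega_j$ | $\ell_j$ | $\sum_{p\in\mathcal P_j}q_{j,p}^{B-1}$ | $p_j\,q_{j,p_j}^B$ | $\bar p_j=\max\mathcal C_j$ |

For a Laplacian $A$, the spectral gap $\lambda_2(A)$ is its second smallest eigenvalue. The effective resistance is $R_{ik}(A)=(e_i-e_k)^\top A^\dagger(e_i-e_k)$.

The bound in [1] uses $N=\sum_j\ell_j$, $\ell_{\max}=\max_j\ell_j$, and
$$\alpha=\frac{(d-1)\lambda_2(L)}N,\qquad\beta=\frac N{d\max_iL_{ii}},\qquad\gamma=\min_{j,\,p\in\mathcal P_j}\Big(1-\frac p{\kappa_j}\Big)^{\lceil2B\rceil-2}.$$
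These three quantities are at most one. It also uses $\eta=\max_j\kappa_j/\max\{\ell_j,\kappa_j-\max\mathcal P_j\}\ge1$. Theorem 2 of [1] states that, with probability $1-O(d^{-3})$, the maximizer $\widehat\theta_{\rm RB}$ of $\mathcal L_{\rm RB}$ over $\Omega_b$ satisfies
$$\|\widehat\theta_{\rm RB}-\theta^*\|_2^2\le C\frac{d^2\log d}{\alpha^2\gamma^2N}\qquad\text{if}\qquad N\ge C\frac{\eta\log^2(\ell_{\max}+2)}{\alpha^2\beta\gamma^2}\,d\log d.\tag{2}$$

## 3 Main Results

Throughout, $t\ge1$ is a confidence parameter and $\Lambda=t+\log d$.

### 3.1 Upper Bound for Pairwise Rank-Breaking

**Theorem 2.** *Suppose $\lambda=\lambda_2(L_{\rm RB})\ge C\log(\ell_{\max}+2)\Lambda$. Let $\widehat\theta_{\rm RB}$ and $\widehat\theta_{\rm RB}^{\,+}$ maximize $\mathcal L_{\rm RB}$ over $\Omega_b$ and $\Omega_{b+1}$, respectively. With probability at least $1-e^{-t}$,*
$$\|\widehat\theta_{\rm RB}-\theta^*\|_2^2\le C\,\frac{d+t}\lambda,\qquad\|\widehat\theta^{\,+}_{\rm RB}-\theta^*\|_2^2\le C\Big({\rm Tr}\,L_{\rm RB}^\dagger+\frac t\lambda\Big).$$

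Since $q_{j,p}\ge1-p/\kappa_j$, we have $L_{\rm RB}\succeq\sqrt\gamma\,L$. Taking $t=3\log d$ gives a direct improvement of (2).

**Corollary 3.** *With probability at least $1-d^{-3}$,*
$$\|\widehat\theta_{\rm RB}-\theta^*\|_2^2\le C\frac{d^2}{\alpha\sqrt\gamma\,N}\qquad\text{if}\qquad N\ge C\frac{\log(\ell_{\max}+2)}{\alpha\sqrt\gamma}\,d\log d.$$

The parameters $\beta$ and $\eta$ disappear, and $\alpha^2\gamma^2$ becomes $\alpha\sqrt\gamma$. The error also loses its factor $\log d$, which [1] described as unavoidable at this confidence level.

### 3.2 Upper Bound for Calibrated Rank-Breaking

Let $q=\min_jq_{j,p_j}$ and $\nu=\log(e/q)$. Both are of order one unless a chosen cut is close to the bottom.

**Theorem 4.** *Suppose $\lambda=\lambda_2(L_{\rm cut})\ge C\nu^2q^{-1}\Lambda$. With probability at least $1-e^{-t}$, program (1) has a unique solution, and $\Delta=\widehat\theta-\theta^*$ satisfies*
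$$\|\Delta\|_2^2\le C\Big({\rm Tr}\,L_{\rm cut}^\dagger+\frac t\lambda\Big),\qquad\|\Delta\|_\infty\le C\sqrt{\frac\Lambda\lambda},$$
$$|\Delta_i-\Delta_k|\le C\Big(\sqrt{R_{ik}(L_{\rm cut})\,\Lambda}+\frac{\nu\Lambda}\lambda\Big)\quad\text{for all }i,k.$$

To compare with (2), let $p_j$ be the $\lceil\ell_j/2\rceil$-th separator. Then $\min\{p_j,\kappa_j-p_j\}\ge\ell_j/2$, so $p_jq_{j,p_j}\ge\ell_j/4$ and $L_{\rm cut}\succeq\sqrt\gamma L/4$. Also $q\ge\gamma$. Thus $N\ge Cd\log d/(\alpha\gamma^2)$ suffices for $t=3\log d$. The root mean square bound in (2) then holds for *every coordinate* of $\Delta$.

For pairwise comparisons $q=\nu=1$. On any graph with $\lambda=\lambda_2(L)\ge C\log d$, the Bradley–Terry MLE therefore satisfies, with probability at least $1-d^{-3}$,
$$\|\Delta\|_\infty\le C\sqrt{\frac{\log d}\lambda},\qquad|\Delta_i-\Delta_k|\le C\Big(\sqrt{R_{ik}(L)\log d}+\frac{\log d}\lambda\Big).\tag{3}$$
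Section 5 compares (3) with the recent bounds of [9, 10].

### 3.3 Lower Bound and the Price of Rank-Breaking

**Theorem 5.** *If $\lambda_2(L_{\rm all})\ge1$, every estimator $\widetilde\theta$ based on all the observed cuts satisfies*
$$\sup_{\theta^*\in\Omega_b}\mathbb E\|\widetilde\theta-\theta^*\|_2^2\ge c\,{\rm Tr}\,L_{\rm all}^\dagger.$$

**Corollary 6.** *Fix $\varepsilon>0$, and let constants depend on $b$ and $\varepsilon$. Suppose the cuts can be chosen so that $q\ge\varepsilon$ and $p_j\ge\varepsilon\bar p_j$ for all $j$. If $\lambda_2(L_{\rm all})\ge C\log d$, the minimax risk is of order ${\rm Tr}\,L_{\rm all}^\dagger$. It is attained by projecting (1) onto $\Omega_b$, and returning $0$ if (1) has no solution.*

The condition on the cuts holds for offerings of bounded size, and whenever $\bar p_j\le(1-\varepsilon)\kappa_j$ for all $j$. It also holds for top-$\ell$ lists and complete rankings, with $p_j=\lceil\ell_j/2\rceil$.

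Consider position-$p$ rankings with $p\le\kappa_j/2$ and $\alpha$ of order one. The upper bound in [1] is $d^2\log d/n$, and the lower bound there, for unbiased estimators, is $d^2/(np\log^2\kappa_{\max})$. Corollary 6 shows that the minimax rate is $d^2/(np)$ once $np\ge Cd\log d$. Attaining it does not require a factorial running time.

**Proposition 7.** *For $\theta\in\Omega_{b+1}$ and $0<\epsilon\le1/2$, user $j$'s contribution to $\nabla F(\theta)$ can be computed to entrywise accuracy $\epsilon$ with $Cp_j\kappa_j^{3/2}\log^2(1/\epsilon)$ arithmetic operations and exponentials.*

On the event in Theorem 4 the solution lies in $\Omega_{b+1}$, so a first-order method can be restricted to that set.

## 4 The Role of the Topology of the Data

Suppose $n$ pairwise comparisons are spread evenly over the edges of a graph. The table lists the orders of the sufficient sample size and the squared error. Its last column is minimax optimal.

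| Graph | Samples in (2) | Error in (2) | Samples in Corollary 6 | Error in Corollary 6 |
|---|---|---|---|---|
| Regular expander | $d\log d$ | $d^2\log d/n$ | $d\log d$ | $d^2/n$ |
| Star | $d^2\log d$ | $d^2\log d/n$ | $d\log d$ | $d^2/n$ |
| Square grid | $d^3\log d$ | $d^4\log d/n$ | $d^2\log d$ | $d^2\log d/n$ |
| Chain | $d^5\log d$ | $d^6\log d/n$ | $d^3\log d$ | $d^3/n$ |

The order $\log d$ in the hypothesis of Theorem 4 cannot be lowered in general. Take $\theta^*=0$ and one comparison per edge of a $D$-regular expander, with $D\le\frac12\log_2d$. The graph has an independent set of at least $d/(D+1)$ items, each of which is independently undefeated with probability $2^{-D}$. With probability tending to one, some item is undefeated and (1) has no solution.

## 5 Related Work

Consistent pairwise breakings were characterized in [3], and finite-sample bounds followed in [4, 1]. For traditional observations, Euclidean bounds for the MLE without a logarithmic factor appear in [5, 6]. Han and Xu [11] prove uniform consistency for top-$\ell$ lists over offerings of bounded size.

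Generalized rank-breaking [2] is the closest earlier work on using unordered blocks. A block of size $m$ counts as $m$ samples there, but costs $m!$ terms, and the guarantee requires $m=O(\sqrt\kappa)$. It also keeps the factor $\alpha^{-2}\log d$. Theorem 4 allows blocks of size proportional to $\kappa$. Ma et al. [12] evaluate block likelihoods by one-dimensional quadrature, an idea we reuse in Proposition 7. The objective (1) is an instance of the perturbed Fenchel–Young loss of Berthet et al. [13]; our contribution is its analysis.

For pairs, Hendrickx, Olshevsky and Saligrama [7] obtained resistance-based rates when every edge is compared many times. Chen [8] developed an electrical analysis of the MLE. The strongest bounds we know for arbitrary graphs are the following two.

- Yang and Ma [9] prove $\|\Delta\|_\infty\le C\log^{3/2}d/\sqrt\lambda$ when $\lambda\ge C\log d$.
- Han, Luo and Xu [10] prove the second bound in (3) with remainder $\log^2d/\lambda$, when $\lambda/\log^2d\to\infty$.

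Bound (3) removes a factor $\log d$ from the first result, and from both the hypothesis and the remainder of the second. It extends the optimal Erdős–Rényi rate [14] to all graphs with $\lambda\ge C\log d$.

Expanding around one preconditioned gradient step, as we do, is also the strategy of [10], and Lemma 13(a) is a variant of their voltage estimates. The gain comes from controlling a weighted energy of the error instead of bounding each edge separately. The fixed-point argument resembles the one used for quadratic backward stochastic equations in [15]. Lemma 10 is a moment version of the Gaussian argument in [16]. Theorem 5 is a Bayesian form of the Cramér–Rao bounds in [4, 1].

## 6 Discussion

Under the conditions of Corollary 6, one cut per user is enough to attain the minimax rate. Three questions remain. Our upper and lower bounds need not match when users have cuts very close to the bottom. We have not proved an entrywise bound for $\mathcal L_{\rm RB}$ on offerings larger than pairs. Finally, we have not optimized the dependence of the constants on $b$, so all comparisons above are for fixed $b$.

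## 7 Proofs

Write $w_i=e^{\theta_i}$ and $w(U)=\sum_{i\in U}w_i$, with $\theta=\theta^*$ unless stated otherwise. When treating one user we drop $j$ and set $r=\kappa-p$. Given the first $m-1$ positions, $\sigma(m)$ equals $i\in U_m$ with probability $w_i/w(U_m)$. This lies between $1/(B|U_m|)$ and $B/|U_m|$.

Below, $H$ is the Laplacian of a connected graph with edge weights $h_{ik}$, where $h_{ii}=0$. We put $G=H^\dagger$, $\lambda_H=\lambda_2(H)$ and $R_{ik}=R_{ik}(H)\le2/\lambda_H$. For any Laplacian $J$, let $J^\sharp$ be the Laplacian obtained by multiplying the weight of each edge $ik$ by $R_{ik}$. Thus $J^\sharp\preceq2J/\lambda_H$.

### 7.1 Proof of Theorem 2

We use three lemmas, which are needed again for Theorem 4.

**Lemma 8.** *For each user and each $p\le\kappa-1$, $\ \mathbb E\,\Pi_{U_p}\succeq\big(\frac r{\kappa-1}\big)^B\Pi_S$.*

**Lemma 9.** *${\rm Tr}(H^\sharp G)=\sum_{i<k}h_{ik}R_{ik}^2\le2\,{\rm Tr}\,G$.*

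**Lemma 10.** *Let $g\perp\mathbf1$ be a random vector such that*
$$\log\mathbb Ee^{\langle x,g\rangle}\le C\|x\|_H^2\quad\text{whenever }x\perp\mathbf 1,\ \|x\|_H^2\le8\Lambda.\tag{4}$$
*Put $z=Gg$. For fixed $W\succeq0$ and $2\le m\le8\Lambda$, with probability at least $1-e^{-m}$,*
$$\|z\|_W^2\le C\big({\rm Tr}(WG)+m\|G^{1/2}WG^{1/2}\|\big).$$
*In particular, with probability at least $1-e^{-t}/10$,*
$$\|z\|_\infty^2\le C\Lambda/\lambda_H,\qquad(z_i-z_k)^2\le C\Lambda R_{ik}\quad\text{for all }i,k.\tag{5}$$

**The expected Hessian.** Let $\rho=\log(\ell_{\max}+2)$. Let $J_j$ be the negative Hessian of user $j$'s term of $\mathcal L_{\rm RB}$ at $\theta^*$, and set $J=\sum_jJ_j$ and $H=\mathbb EJ$. For a separator $p$ with $s=\sigma(p)$, define
$$M_p=\frac1r\sum_{k\in U_{p+1}}(e_s-e_k)(e_s-e_k)^\top.$$
Throughout $\Omega_{b+1}$, the user's negative Hessian is a Laplacian whose edge weights are within constant factors of those of $\sum_pM_p$. Hence $-\nabla^2\mathcal L_{\rm RB}\succeq cJ$ on $\Omega_{b+1}$. Every degree in $\sum_pM_p$ is at most $1+\sum_{a\le\ell_j}1/a$, so $\|J_j\|\le C\rho$.

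Given $U_p$, each pair in $U_p$ is an edge of $M_p$ with probability at least $2/(B(r+1))$. Thus $\mathbb E[M_p\mid U_p]\succeq\frac2{Br}\Pi_{U_p}$, and Lemma 8 gives $H\succeq cL_{\rm RB}$. In particular, $\lambda_H\ge c\lambda$ and $G\preceq CL_{\rm RB}^\dagger$.

**The gradient.** We verify (4) for $g=\nabla\mathcal L_{\rm RB}(\theta^*)$. One user contributes $Y=\sum_{p\in\mathcal P_j}Y_p$ to $\langle x,g\rangle$, where
$$Y_p=\frac1r\sum_{k\in U_{p+1}}\frac{w_k}{w_s+w_k}(x_s-x_k).$$
By antisymmetry in $(s,k)$, $Y_p$ has mean zero given the first $p-1$ positions. Also $Y_p^2\le x^\top M_px$. For $x$ as in (4), the hypothesis on $\lambda$ gives
$$V:=\sum_pY_p^2\le Cx^\top J_jx\le C\rho\Lambda/\lambda\le1/16.$$
Since $1+u\ge e^{u-u^2}$ for $|u|\le1/2$, we have $\mathbb Ee^{2Y-4V}\le\mathbb E\prod_p(1+2Y_p)=1$. By Cauchy–Schwarz, $\mathbb Ee^Y\le(\mathbb Ee^{4V})^{1/2}\le e^{4\mathbb EV}$. Multiplying over users proves (4).

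**Fluctuations of the Hessian.** Define the deterministic matrix
$$W=I+H^\sharp+\rho^{-1}\sum_j\mathbb E[J_jGJ_j].$$
We have $J_jGJ_j\preceq(C\rho/\lambda)J_j$, so $\|G^{1/2}WG^{1/2}\|\le C/\lambda$. We also have ${\rm Tr}(J_jGJ_jG)\le C\rho\,{\rm Tr}(GJ_jG)$, so Lemma 9 gives ${\rm Tr}(WG)\le C\,{\rm Tr}\,G$. Two applications of Lemma 10 with $m=t+2$ yield
$$\|z\|_W^2\le C({\rm Tr}\,G+t/\lambda),\qquad\|z\|_H^2\le C(d+t).\tag{6}$$

We next use the matrix Bernstein inequality [17, Theorem 1.6]. Suppose $X_j$ are independent centered $d\times d$ matrices with $\|X_j\|\le a$, and that $\sum_j\mathbb EX_jX_j^\top$ and $\sum_j\mathbb EX_j^\top X_j$ have norm at most $v$. Then $\|\sum_jX_j\|\le C(\sqrt{v\Lambda}+a\Lambda)$ with probability at least $1-e^{-t}/10$.

For the centered versions of $G^{1/2}J_jG^{1/2}$ and of $W^{-1/2}J_j^\sharp W^{-1/2}$, we can take $a=v=C\rho/\lambda$. Indeed, the uncentered matrices are positive semidefinite with norm at most $C\rho/\lambda$, and their means sum to at most $I$.

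For $X_j=G^{1/2}(J_j-\mathbb EJ_j)W^{-1/2}$, we can take $a=C\rho/\sqrt\lambda$ and $v=C\rho$. This follows from $W\succeq I$, $\sum_j\mathbb EJ_j^2\preceq C\rho H$ and $\sum_j\mathbb E[J_jGJ_j]\preceq\rho W$. The three applications give
$$J\succeq H/2,\qquad J^\sharp\preceq2W,\qquad\|G^{1/2}(J-H)W^{-1/2}\|\le C\sqrt{\rho\Lambda}.\tag{7}$$
Events (5)–(7) hold together with probability at least $1-e^{-t}$.

**The error bounds.** Let $\Delta=\widehat\theta_{\rm RB}-\theta^*$. Optimality and strong concavity give $c\|\Delta\|_H^2\le\langle g,\Delta\rangle\le\|z\|_H\|\Delta\|_H$. With (6), this proves the first claim.

By (5), $\theta^*+z\in\Omega_{b+1}$. Put $y=\widehat\theta_{\rm RB}^{\,+}-\theta^*-z$. Optimality, a Taylor expansion on each edge, and $g=Hz$ give
$$c\|y\|_J^2\le\langle\nabla\mathcal L_{\rm RB}(\theta^*+z),y\rangle\le\langle(H-J)z,y\rangle+C\sum_{i<k}|J_{ik}|(z_i-z_k)^2|y_i-y_k|.$$
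By Cauchy–Schwarz and (5), the last sum is at most $C\sqrt\Lambda\,\|z\|_{J^\sharp}\|y\|_J$. Now (7) gives $\|y\|_J\le C\sqrt{\rho\Lambda}\,\|z\|_W$. Therefore
$$\|y\|_2^2\le C(\rho\Lambda/\lambda)\|z\|_W^2\le C\|z\|_W^2.$$
Since $\|z\|_2\le\|z\|_W$, the second claim follows from (6). ∎

#### 7.1.1 Proof of Lemma 8

Fix $x$, let $V(U)=\|\Pi_Ux\|_2^2$, and rescale the weights to lie in $[1,B]$. Suppose $|U|=k+1\ge3$ and $V(U)>0$. Removing item $i$ gives $V(U\setminus i)=(1-y_i)V(U)$, where
$$y_i=\frac{k+1}k\,\frac{(\Pi_Ux)_i^2}{V(U)}\in[0,1],\qquad\sum_{i\in U}y_i=\frac{k+1}k.$$
Hence $\sum_iw_iy_i\le B(k+1)/k$ and $\sum_iw_i(1-y_i)\ge(k-1)(k+1)/k$. One PL choice therefore multiplies $V$, in expectation, by at least
$$\frac{k-1}{k-1+B}\ge\Big(\frac{k-1}k\Big)^B,$$
where we used Bernoulli's inequality. The product over $k=\kappa-1,\dots,r+1$ telescopes to the claim. ∎

#### 7.1.2 Proof of Lemma 9

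Let $D_{ik}=G_{ii}-G_{ik}$, so that $R_{ik}=D_{ik}+D_{ki}$. Then
$$\sum_{i<k}h_{ik}R_{ik}^2\le2\sum_i\sum_kh_{ik}D_{ik}^2\le2\sum_i\|Ge_i\|_H^2=2\,{\rm Tr}\,G.\qquad∎$$

#### 7.1.3 Proof of Lemma 10

Let $\xi=G^{1/2}g$. Apply (4) to $\pm G^{1/2}a$ with $\|a\|_2^2=m$, and use $|u|^m\le m^m(e^u+e^{-u})$. By homogeneity, $\|\langle a,\xi\rangle\|_{L^m}\le C\sqrt m\,\|a\|_2$ for every $a$.

Let $A=W^{1/2}G^{1/2}$, and let $\zeta$ be an independent standard Gaussian vector. Conditioning first on $\xi$ and then on $\zeta$,
$$c\sqrt m\,\big\|\|A\xi\|_2\big\|_{L^m}\le\|\langle\zeta,A\xi\rangle\|_{L^m}\le C\sqrt m\,\big\|\|A^\top\zeta\|_2\big\|_{L^m}\le C\sqrt m\,\big(\|A\|_F+\sqrt m\,\|A\|\big).$$
The last step is Gaussian concentration. Since $\|A\xi\|_2=\|z\|_W$, Markov's inequality proves the first claim. For (5), take $m=8\Lambda$ and a union bound over $W=e_ie_i^\top$ and $W=(e_i-e_k)(e_i-e_k)^\top$. ∎

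### 7.2 Proof of Theorem 4

Now let $H=\nabla^2F(\theta^*)$ and $g=\sum_j(\mathbf1_{T_j}-\mathbb E\mathbf1_{T_j})$. Define the local energy $\Gamma_i(x)=\sum_kh_{ik}(x_i-x_k)^2$.

**Lemma 11.** *$\nabla^2F(\theta)$ is a Laplacian whose weight $h_{ik}(\theta)$ is positive exactly when $i$ and $k$ are offered together. At $\theta^*$, user $j$ contributes $H_j\succeq B^{-2}(p_j/\kappa_j)q_{j,p_j}^B\Pi_{S_j}$, so $H\succeq cL_{\rm cut}$. Moreover, with $K=C\nu\ge1$,*
$$\sum_{l\ne i}|\partial_lh_{ik}(\theta)|\le Kh_{ik}(\theta)\qquad\text{for all }i\ne k,\ \theta\in\Omega_{b+1}.\tag{8}$$

**Lemma 12.** *If $\|x\|_2^2\le cq/\nu^2$, then $\log\mathbb Ee^{\langle x,g\rangle}\le C\|x\|_H^2$.*

**Lemma 13.** *For $o\in[d]$ let $u^o=Ge_o+\frac{2+\log d}{\lambda_Hd}\mathbf1$.*

*(a) All entries of $u^o$ lie in $[1/(\lambda_Hd),\,3/\lambda_H]$, and $\sum_{i,k}u_i^oh_{ik}R_{ik}\le C\log d/\lambda_H$.*

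*(b) Define the seminorm $\|x\|_*=\max_o\big(\sum_iu_i^o\Gamma_i(x)\big)^{1/2}$. If $y\perp\mathbf1$ and $\sum_iu_i^o|(Hy)_i|\le\epsilon$ for every $o$, then $\|y\|_\infty\le\epsilon$ and $\|y\|_*\le2\epsilon$.*

**The linear term.** The hypothesis on $\lambda$ and Lemmas 11 and 12 imply (4). Thus (5) holds for $z=Gg$.

The form $\sum_iu_i^o\Gamma_i(x)$ equals $\|x\|_{W_o}^2$, where $W_o$ is the Laplacian with weights $h_{ik}(u_i^o+u_k^o)$. By Lemma 13(a), $W_o\preceq6H/\lambda_H$ and ${\rm Tr}(W_oG)\le C\log d/\lambda_H$. Apply Lemma 10 to each $W_o$ with $m=8\Lambda$. Apply it also to $I+H^\sharp$ with $m=t+2$, using Lemma 9. With probability at least $1-e^{-t}$, we have (5) and
$$\max\{\|z\|_\infty,\|z\|_*\}\le\delta:=C\sqrt{\Lambda/\lambda},\qquad\|z\|_2^2+\|z\|_{H^\sharp}^2\le C({\rm Tr}\,G+t/\lambda).\tag{9}$$
The hypothesis on $\lambda$ ensures $32K\delta\le1$. The rest of the argument is deterministic.

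**The remainder.** For $x\perp\mathbf1$ with $\|x\|_\infty\le1/K$, define
$$\mathcal E(x)=\nabla F(\theta^*+x)-\nabla F(\theta^*)-Hx.$$
It is orthogonal to $\mathbf1$, because $\langle\mathbf1,\nabla F\rangle=\sum_jp_j$ is constant. Each $h_{ik}$ is invariant under common shifts of $\theta$, so its derivative in direction $y$ is $\sum_{l\ne i}(y_l-y_i)\partial_lh_{ik}$. By (8), the weights on the segment from $\theta^*$ to $\theta^*+x$ are within a factor $e^2$ of those at $\theta^*$. The same derivative formula gives
$$\nabla^3F[x,x,e_i]=\sum_{k,l\ne i}\partial_lh_{ik}\,(x_l-x_i)(x_i-x_k),$$
$$\nabla^3F[x,x,y]=\frac12\sum_i\sum_{k,l\ne i}\partial_lh_{ik}\,(y_l-y_i)(x_i-x_k)^2.$$
Here $\partial_lh_{ik}=-\partial_i\partial_k\partial_lF$ is symmetric in $k$ and $l$, so (8) bounds its absolute sum over either index. Apply Cauchy–Schwarz with weights $|\partial_lh_{ik}|$, and then Taylor's formula. Since $e^2/2<4$,
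$$|\mathcal E_i(x)|\le4K\Gamma_i(x),\qquad|\langle\mathcal E(x),y\rangle|\le4K\|y\|_H\Big(\sum_{i<k}h_{ik}(x_i-x_k)^4\Big)^{1/2}.\tag{10}$$

**Existence and entrywise error.** Let $\epsilon=16K\delta^2\le\delta/2$, and consider the compact convex set
$$\mathcal K=\{y\perp\mathbf1:\ \|y\|_\infty\le\epsilon,\ \|y\|_*\le2\epsilon\}.$$
For $y\in\mathcal K$ we have $\|z+y\|_\infty\le2\delta\le1/K$ and $\|z+y\|_*\le2\delta$. By (10), for every $o$,
$$\sum_iu_i^o|\mathcal E_i(z+y)|\le4K(2\delta)^2=\epsilon.$$
By Lemma 13(b), the continuous map $y\mapsto-G\mathcal E(z+y)$ sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point $y$, and it satisfies
$$\nabla F(\theta^*+z+y)=\nabla F(\theta^*)+g=\sum_j\mathbf1_{T_j}.$$
The comparison graph is connected, so $F$ is strictly convex on $\mathbf1^\perp$. Thus $\widehat\theta=\theta^*+z+y$ is the unique solution of (1). We obtain $\|\Delta\|_\infty\le2\delta$ and $\|\Delta-z\|_\infty\le C\nu\Lambda/\lambda$. Together with (5) and $G\preceq CL_{\rm cut}^\dagger$, this proves both entrywise claims.

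**Euclidean error.** Between $\theta^*+z$ and $\widehat\theta$, the Hessian of $F$ is at least $e^{-2}H$. Using (10) and then (5),
$$e^{-2}\|y\|_H^2\le\langle\nabla F(\widehat\theta)-\nabla F(\theta^*+z),y\rangle=-\langle\mathcal E(z),y\rangle\le CK\sqrt\Lambda\,\|z\|_{H^\sharp}\|y\|_H.$$
Hence $\|y\|_2^2\le C(K^2\Lambda/\lambda)\|z\|_{H^\sharp}^2\le C\|z\|_{H^\sharp}^2$, and (9) completes the proof. ∎

#### 7.2.1 Proof of Lemma 11

It suffices to treat one user. For $D\subseteq S$, let $n_D(v)$ count the clocks in $S\setminus D$ that have rung by time $v$. Put $m=p-1$. Then
$$\mathbb P_\theta(i\in T)=\int_0^\infty w_ie^{-w_iv}\,\mathbb P(n_{\{i\}}(v)\le m)\,dv.\tag{11}$$
For $k\in S\setminus\{i\}$, the probability in the integrand equals $\mathbb P(n_{\{i,k\}}(v)<m)+e^{-w_kv}\mathbb P(n_{\{i,k\}}(v)=m)$. Differentiating in $\theta_k$ gives
$$h_{ik}=-\partial_k\mathbb P_\theta(i\in T)=w_iw_k\int_0^\infty ve^{-(w_i+w_k)v}\,\mathbb P(n_{\{i,k\}}(v)=m)\,dv>0.\tag{12}$$
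By shift invariance the rows of the Hessian sum to zero, so it is a Laplacian.

**The lower bound.** Let $0=\tau_0<\tau_1<\cdots$ be the ringing times in $S$. Given the ranking, the gaps $\tau_a-\tau_{a-1}$ are independent exponentials with rates $w(U_a)$. So (12) becomes
$$h_{ik}=w_iw_k\,\mathbb E\Big[\mathbb I_{\{i,k\in U_p\}}\frac{\tau_p^2-\tau_{p-1}^2}2\Big]=\mathbb E\Big[\mathbb I_{\{i,k\in U_p\}}\frac{w_i}{w(U_p)}\sum_{a\le p}\frac{w_k}{w(U_a)}\Big].$$
At $\theta^*$ this is at least $p\,\mathbb P(i,k\in U_p)/(B^2\kappa(r+1))$. Thus $H_j\succeq B^{-2}(p/\kappa)\,\mathbb E\Pi_{U_p}$, and Lemma 8 applies.

**The derivative bound.** Let $\theta\in\Omega_{b+1}$ and $|D|\le\kappa-m$. Condition on the order $\pi$ of the clocks outside $D$. Let $s_h$ be their remaining weight after $h$ of them have rung, and define
$$a_h=\frac1{s_h+w(D)},\quad\phi_m=a_m\prod_{h=0}^{m-1}s_ha_h,\quad A_m=\sum_{h=0}^ma_h,\quad\chi_m=A_m^2+\sum_{h=0}^ma_h^2.$$
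The holding times are independent exponentials with rates $s_h$. Taking a Laplace transform and differentiating it twice gives
$$\int_0^\infty(1,v,v^2)\,e^{-w(D)v}\,\mathbb P(n_D(v)=m\mid\pi)\,dv=\phi_m\,(1,A_m,\chi_m).\tag{13}$$
Since $a_h\le C/(\kappa-h)$, we have $A_m\le C\log(\kappa/r)\le C\nu$. Also $\chi_m\le2A_m^2$ and $\chi_m-\chi_{m-1}=2A_ma_m$, where $\chi_{-1}=0$.

Taking $D=\{i,k\}$ in (13) gives $h_{ik}=w_iw_k\mathbb E[\phi_mA_m]$ and
$$|\partial_kh_{ik}|\le h_{ik}+w_iw_k^2\,\mathbb E[\phi_m\chi_m]\le C\nu h_{ik}.$$
The same bound holds for $\partial_ih_{ik}$.

For $l\in S\setminus\{i,k\}$ take $D=\{i,k,l\}$. From (12),
$$\partial_lh_{ik}=w_iw_kw_l\int_0^\infty v^2e^{-w(D)v}\big[\mathbb P(n_D(v)=m-1)-\mathbb P(n_D(v)=m)\big]dv.$$
If $r=1$, the second probability vanishes. These derivatives are then nonnegative, and by shift invariance they sum to $-\partial_ih_{ik}-\partial_kh_{ik}$. This proves (8) in that case.

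If $r\ge2$, the integral equals $\mathbb E[\phi_{m-1}\chi_{m-1}-\phi_m\chi_m]$, where the first term is absent if $m=0$. For $m\ge1$ we have $\phi_{m-1}/\phi_m=(s_m+w(D))/s_{m-1}$. Since $s_{m-1}$ is the weight of $r-1$ items, this ratio differs from one by at most $C/(r-1)$. Therefore
$$|\phi_{m-1}\chi_{m-1}-\phi_m\chi_m|\le\phi_m\Big(\frac{CA_m^2}{r-1}+2A_ma_m\Big)\le\frac{C\nu}{r-1}\phi_mA_m.$$
By (13), $w_iw_k\mathbb E[\phi_mA_m]$ is the expression (12) with the added requirement that clock $l$ has not rung by time $v$. On the event $n_{\{i,k\}}(v)=m$, exactly $r-1$ clocks outside $\{i,k\}$ have not rung. These expressions therefore sum over $l$ to $(r-1)h_{ik}$, which proves (8). ∎

#### 7.2.2 Proof of Lemma 12

By independence it suffices to treat $Y=\langle x,\mathbf1_T-\mathbb E\mathbf1_T\rangle$ for one user, and we may replace $x$ by $\Pi_Sx$. We combine a sharp variance bound with a cruder exponential bound.

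**Variance.** Condition on all clocks but that of $i$. Suppose the $p$-th of these to ring is $k$, at time $v$. Then $T$ consists of $p-1$ fixed items and one of $i$ and $k$. The conditional variance of $Y$ is
$$(x_i-x_k)^2e^{-w_iv}(1-e^{-w_iv})\le(x_i-x_k)^2w_ive^{-w_iv}.$$
The pair $(k,v)$ has density $w_ke^{-w_kv}\mathbb P(n_{\{i,k\}}(v)=p-1)$. By (12) and the Efron–Stein inequality, $\mathbb EY^2\le2\|x\|_{H_j}^2$.

**Exponential moments.** Let $f(U)$ be the expected sum of $x$ over the last $r$ items of a PL ranking of $U$. Then $f(U_1),\dots,f(U_{p+1})$ is a martingale, and $Y=f(U_1)-f(U_{p+1})$.

Let $|U|\ge r+1$. Deleting a fixed item $s$ from a PL ranking of $U$ gives a PL ranking of $U\setminus s$. Either the last $r$ items are unchanged, or $s$ is replaced by the item $s'$ just above them. Hence $|f(U\setminus s)-f(U)|\le|x_s|+\mathbb E|x_{s'}|$.

Both the next PL choice and $s'$ take any given value with probability at most $B/(r+1)$. So the martingale increments are bounded by $2\|x\|_\infty$ and have conditional variance at most $4B\|x\|_2^2/r$. Put $\mu=(p/r)\|x\|_2^2$. Using $e^u\le1+u+2u^2$ for $|u|\le2$, we get
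$$\mathbb E\cosh(aY)\le e^{8Ba^2\mu}\qquad\text{if }0\le a\|x\|_\infty\le1.$$

**Combining the bounds.** Take $a=2(B+1)\nu$. Since $\mu\le\|x\|_2^2/q$, the hypothesis gives $a^2\mu\le1$ and $a\|x\|_\infty\le1$. For all real $u$,
$$\cosh u-1\le u^2+e^{1-a}(\cosh au-1).$$
For $|u|\le1$ the first term suffices. For $|u|>1$, square the inequality $\sinh(a|u|/2)\ge e^{(a-1)|u|/2}\sinh(|u|/2)$. Since $\mathbb Ee^{-Y}\ge1$, it follows that
$$\mathbb Ee^Y-1\le2(\mathbb E\cosh Y-1)\le4\|x\|_{H_j}^2+Ca^2e^{-a}\mu.$$
Finally, $a^2e^{-a}\le Ce^{-a/2}\le Cq^{B+1}$. Lemma 11 and $r/\kappa\ge q/2$ give $q^{B+1}\mu\le C\|x\|_{H_j}^2$. ∎

#### 7.2.3 Proof of Lemma 13

Write $u=u^o$, so that $Hu=e_o-\mathbf1/d$.

(a) We have $G_{ko}=\int_0^\infty\big((e^{-vH})_{ko}-1/d\big)dv$. The integrand is at least $-1/d$, and its absolute value is at most $e^{-\lambda_Hv}$. Splitting the integral at $v=\log d/\lambda_H$ gives
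$$-\frac{1+\log d}{\lambda_Hd}\le G_{ko}\le\frac1{\lambda_H}.$$
This proves the bounds on the entries of $u$.

Recall $D_{ik}=G_{ii}-G_{ik}$. The vector $HGe_i$ is negative outside coordinate $i$, so $Ge_i$ attains its maximum at $i$. Hence $0\le D_{ik}\le R_{ik}\le2/\lambda_H$. Also $\sum_kh_{ik}D_{ik}=1-1/d$. Using $u_k\le2u_i+2(\sqrt{u_i}-\sqrt{u_k})^2$,
$$\sum_{i,k}u_ih_{ik}R_{ik}=\sum_{i,k}h_{ik}D_{ik}(u_i+u_k)\le3\sum_iu_i+\frac4{\lambda_H}\sum_{i,k}h_{ik}(\sqrt{u_i}-\sqrt{u_k})^2.$$
Here $\sum_iu_i=(2+\log d)/\lambda_H$. Since $(\sqrt a-\sqrt{a'})^2\le\frac14(a-a')(\log a-\log a')$, the last sum is at most
$$\tfrac12\langle Hu,\log u\rangle=\tfrac12\Big(\log u_o-\frac1d\sum_k\log u_k\Big)\le\tfrac12\log(3d).$$

(b) Since $y_o=\langle u^o,Hy\rangle$, we have $\|y\|_\infty\le\epsilon$. Let $y^2$ denote the entrywise square. The identity $\Gamma_i(y)=2y_i(Hy)_i-(Hy^2)_i$ gives
$$\sum_iu_i\Gamma_i(y)=2\sum_iu_iy_i(Hy)_i-y_o^2+\frac{\|y\|_2^2}d\le3\epsilon^2.\qquad∎$$

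### 7.3 Proof of Theorem 5 and Corollary 6

User $j$'s data are a function of the ordered list of the top $\bar p_j$ items, so they have no more Fisher information than that list. The score of the list is a sum of martingale differences. Its information in a direction $x=\Pi_Sx$ is therefore
$$\sum_{m\le\bar p}\mathbb E\,{\rm Var}(x_{\sigma(m)}\mid U_m)\le\sum_ix_i^2\,\mathbb P(\sigma^{-1}(i)\le\bar p)\le\min\Big\{1,\frac{B\bar p}{\kappa-\bar p}\Big\}\|x\|_2^2\le\frac{2B\bar p}\kappa\|x\|_2^2.$$
Thus the total information satisfies $\mathcal I(\theta)\preceq2BL_{\rm all}$ on $\Omega_b$.

Draw $\xi_1,\dots,\xi_d$ independently with density $(2/b)\cos^2(\pi\xi/b)$ on $[-b/2,b/2]$, and set $\theta=\Pi_{[d]}\xi\in\Omega_b$. This prior has information matrix $(4\pi^2/b^2)I$. For nonzero $v,a\perp\mathbf1$, the van Trees inequality [18] states that
$$\mathbb E\langle v,\widetilde\theta-\theta\rangle^2\ge\frac{\langle v,a\rangle^2}{a^\top\mathbb E\mathcal I(\theta)\,a+4\pi^2b^{-2}\|a\|_2^2}.$$
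Take $a=L_{\rm all}^\dagger v$. Since $\lambda_2(L_{\rm all})\ge1$, the right side is at least $v^\top L_{\rm all}^\dagger v/(2B+4\pi^2b^{-2})$. Summing over an orthonormal basis of $\mathbf1^\perp$ proves Theorem 5.

For Corollary 6, note that $L_{\rm cut}\succeq\varepsilon^{B+1}L_{\rm all}$. Theorem 4 applies for all $1\le t\le t_0=c\lambda_2(L_{\rm all})$, and the hypothesis ensures $t_0\ge2\log d$. Projection onto $\Omega_b$ does not increase the squared error, and it caps that error at $4b^2d$. Integrating the tail bound shows that the risk is at most $C\,{\rm Tr}\,L_{\rm all}^\dagger+4b^2de^{-t_0}$. Finally, $de^{-t_0}\le e^{-t_0/2}\le2/t_0\le C\,{\rm Tr}\,L_{\rm all}^\dagger$. ∎

### 7.4 Proof of Proposition 7

Substitute $v=e^u$ in (11). The integrand is an entire function of $u$. In the strip $|{\rm Im}\,u|\le a=\kappa^{-1/2}$, the numbers $\zeta_k=w_ke^u$ satisfy
$$|1-e^{-\zeta_k}|\le\frac{1-e^{-{\rm Re}\,\zeta_k}}{\cos a},\qquad\text{so}\qquad|e^{-\zeta_k}|+|1-e^{-\zeta_k}|\le\frac1{\cos a}.$$
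Expand the probability in (11) over the sets of clocks that have rung. Since $(\cos a)^{-\kappa}\le2$, the integrand has modulus at most $2({\rm Re}\,\zeta_i)e^{-{\rm Re}\,\zeta_i}$. It therefore decays uniformly in the strip, and its absolute integral along each horizontal line is at most $2$.

For such a function, the trapezoidal rule with step $h$ has error at most $4/(e^{2\pi a/h}-1)$ [19, Theorem 5.1]. Take $h=ca/\log(1/\epsilon)$ and keep the nodes with $|u|\le C\log(1/\epsilon)$. This gives accuracy $\epsilon$ with $C\sqrt\kappa\log^2(1/\epsilon)$ nodes.

At each node, compute the distribution of the number of rung clocks, truncated at $p$, for every prefix and suffix of $S$. This takes $O(p\kappa)$ operations. Each $\mathbb P(n_{\{i\}}(v)\le p-1)$ is then an inner product of length $p$ between a prefix distribution and a cumulative suffix distribution. ∎
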